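\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\R\cup\{+\infty\}}
\newcommand{\Oh}{{\rm O}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\suppp}{{\rm supp}^{+}}
\newcommand{\suppm}{{\rm supp}^{-}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Slope Scaling Algorithm\\ for M-convex Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oki and Shioura showed that an integer-valued M-convex function in $n$ variables can be minimized in at most $n^2\Phi$ long steps, where $\Phi$ is the absolute value of the steepest slope at the initial point. This bound is independent of the size of the domain, but it is only pseudo-polynomial. In this paper, we propose a descent algorithm that needs at most $2n^3(1+\log_n\Phi)$ long steps, and we show that a logarithmic dependence on $\Phi$ is unavoidable. The same bound holds for polyhedral M-convex functions with integer slopes and arbitrary real breakpoints. We also treat a constrained problem, and show by an example that the basic long-step steepest descent algorithm need not terminate in the polyhedral case.
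\end{abstract}

\section{Introduction}

A descent algorithm repeatedly selects a direction and performs a line search along it. Two quantities naturally govern the number of steps: the distance to a minimizer, and the steepness of the function at the initial point. A bound in terms of steepness alone does not deteriorate when the domain is large, and it remains meaningful when the variables are real.

The minimum cost flow problem illustrates this (see \cite{AMO}). The primal-dual algorithm spends one stage on each value of the shortest path length. The number of stages is thus bounded independently of the capacities, but it is pseudo-polynomial in the costs. Cost scaling removes this drawback. It tolerates a small violation of the optimality condition and reduces the tolerance geometrically, which makes the dependence on the costs logarithmic.

M-convex functions \cite{Murota} generalize the optimal value function of this problem, and cover optimization over matroids and polymatroids as well as gross-substitutes valuations. For an integer-valued M-convex function $f$, Oki and Shioura \cite{OS} gave a counterpart of the primal-dual algorithm. Their steepest descent algorithm with long step length takes at most
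\begin{equation}\label{eq:old}
 \min\{n^2\Phi,\ \tau/2\}
\end{equation}
steps, where $-\Phi$ is the steepest slope at the initial point and $\tau$ is the $\ell_1$-distance from that point to the nearest minimizer.

\paragraph{Our Contribution}

We give a counterpart of cost scaling, which we call \emph{slope scaling}. Our main result (Theorem~\ref{thm:main}) is that an exact minimizer can be found deterministically in at most
\begin{equation}\label{eq:new}
 2n^3\Bigl(1+\frac{\log\Phi}{\log n}\Bigr)
\end{equation}
steps, with the same order of additional slope evaluations. This improves the dependence on $\Phi$ in \eqref{eq:old} exponentially, and is of smaller order than $n^2\Phi$ as soon as $\Phi/n\to\infty$. If $\Phi$ is bounded by a polynomial in $n$, then $\Oh(n^3)$ steps suffice. To our knowledge, \eqref{eq:new} is the first bound on the number of line searches that is polynomial in $n$ and $\log\Phi$ and does not depend on the domain.

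Each step moves along an exchange direction until the slope reaches a prescribed threshold. Unlike a step in \cite{OS}, it may pass over breakpoints of $f$, although it is computed by the same binary search. The difficulty is that $f$ is a black box and has no cost coefficients that could be rounded. We show instead that the errors caused by inexact steps do not accumulate over time: for each coordinate, only the last step that decreased it contributes.

We also obtain the following results.
\begin{itemize}
\item Every deterministic algorithm that accesses $f$ through slopes and line searches needs $\Omega(n^2+n\log\Phi)$ of them (Theorem~\ref{thm:lower}). Hence \eqref{eq:new} is optimal up to a constant factor for each fixed $n\ge3$. The optimal dependence on $n$ remains open.
\item For minimization under a constraint $\sum_{i\in R}x(i)=k$, the linear dependence on the range of slopes in \cite{OS} becomes polylogarithmic (Theorem~\ref{thm:const}).
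\item The bound \eqref{eq:new} holds for polyhedral M-convex functions on $\R^n$ with integer slopes, even if the breakpoints are irrational, and a similar bound holds for real slopes (Theorem~\ref{thm:poly}). The earlier result for this class is the finite termination theorem of \cite{OS}.
\item It is left open in \cite{OS} whether long-step steepest descent with an arbitrary choice among steepest directions terminates for polyhedral M-convex functions. The answer is negative (Example~\ref{ex:infinite}).
\end{itemize}

\paragraph{Related Work}

Steepest descent with unit step length takes exactly $\tau/2$ steps \cite{Shioura22}. The scaling algorithms of Shioura \cite{Shioura04} and Tamura \cite{Tamura} scale the domain. They use $\Oh(n^3\log(L_\infty/n))$ function evaluations, where $L_\infty$ is the diameter of the domain, and another algorithm in \cite{Shioura04} uses $\Oh((n^3+n^2\log(L_\infty/n))\log(L_\infty/n)/\log n)$ evaluations. If every line search on $\Z^n$ is simulated by binary search and only function evaluations are counted, then our algorithm is not faster than these. Its advantage is that the number of steps is free of $L_\infty$, and that it is exact on $\R^n$, where domain scaling has no last phase. The oracle bounds of general methods for exact convex minimization \cite{DVZ,Jiang} also depend on the domain, through the size of the minimizers or a condition number involving the right-hand sides.

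Cost scaling for submodular flows with linear costs is due to Cunningham and Frank \cite{CF}. The conjugate scaling of Iwata and Shigeno \cite{IS} extends it to M-convex costs, with a bound that involves $\log L_\infty$.

Several ingredients of our algorithm come from earlier work. The principle that a local error $\delta$ results in a global error $n\delta$ underlies the auction algorithm \cite{Bertsekas} and the use of $\varepsilon$-optimal flows \cite{GT,Tardos}. Scanning all elements against a moving threshold is familiar from submodular maximization \cite{BV}. We follow \cite{OS} in fixing the increasing coordinate while the decreasing one varies. Lemma~\ref{lem:mono} below is essentially Lemma~3.6 of \cite{OS}, and Lemma~\ref{lem:compare} takes over the role of their Lemma~3.7, which requires exactly steepest steps.

\paragraph{Organization of This Paper}

Section~\ref{sec:prelim} fixes the notation. Slope scaling is described and analyzed in Section~\ref{sec:M}. Sections~\ref{sec:const} and~\ref{sec:poly} deal with the constrained problem and with polyhedral functions, respectively. Two proofs are deferred to the Appendix.

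\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $\chi_i$ for the $i$-th unit vector and $\Z_+$ for the non-negative integers. For $x\in\R^n$ and $R\subseteq N$, put $x(R)=\sum_{i\in R}x(i)$, $\suppp(x)=\{i\mid x(i)>0\}$, and $\suppm(x)=\{i\mid x(i)<0\}$. The set of points where a function $f$ is finite is denoted by $\dom f$. \emph{This set is always assumed to be non-empty and bounded}, and $L_\infty$ is its diameter in the $\ell_\infty$-norm.

\paragraph{M-convex function}

M-convexity of $f:\Z^n\to\Rinf$ is defined by the following axiom.
\begin{quote}
{\bf (M-EXC)} Whenever $x,y\in\dom f$ and $i\in\suppp(x-y)$, some $j\in\suppm(x-y)$ satisfies
\[
 f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).
\]
\end{quote}
The axiom is unaffected by adding a linear function to $f$. An M$^\natural$-convex function is the projection of an M-convex function with one more variable \cite{Murota}, so our algorithms apply to that class too.

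\paragraph{Slope and line search}

For $x\in\dom f$ and $i,j\in N$, the \emph{slope} in the direction $\chi_i-\chi_j$ is
\[
 f'(x;i,j)=f(x+\chi_i-\chi_j)-f(x),
\]
and the steepest slope is $\varphi(x)=\min_{i,j\in N}f'(x;i,j)$. Since $f'(x;i,i)=0$, we have $\varphi(x)\le0$.

By (M-EXC), $f$ is convex along every line with direction $\chi_i-\chi_j$. For $i\ne j$ and $\theta\in\R$, define
\begin{equation}\label{eq:c}
 c(x;i,j,\theta)=\min\{t\in\Z_+\mid f'(x+t(\chi_i-\chi_j);i,j)\ge\theta\},
\end{equation}
where $t$ is restricted to values for which the point lies in $\dom f$. The minimum exists, because the slope at the last such point is $+\infty$. We call the computation of \eqref{eq:c} a \emph{line search}. It amounts to minimizing the univariate convex function $f(x+t(\chi_i-\chi_j))-\theta t$, and can be done with $\Oh(\log L_\infty)$ evaluations of $f$.

\paragraph{Examples}

We use two standard families of M-convex functions \cite{Murota}.

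\begin{example}[Minimum cost flow]\label{ex:flow}
In a network with integer capacities and linear arc costs, let $f(x)$ be the least cost of a flow whose net outflow at each vertex $i$ is $x(i)$. A finite slope of $f$ is the length of a path in a residual network. It is therefore bounded in terms of the costs alone, whereas $L_\infty$ depends on the capacities.
\end{example}

\begin{example}[Resource allocation]\label{ex:sep}
A separable convex function restricted to the integer points of an integral base polyhedron is M-convex. In particular, one may impose integer bounds on the variables and fix their sum on each block of a partition of $N$.
\end{example}

\section{Application to M-convex Function Minimization}\label{sec:M}

In this section, $f:\Z^n\to\Rinf$ is M-convex and $x_0\in\dom f$ is a given vector that is not a minimizer. We put $\Phi=|\varphi(x_0)|$.

\subsection{Review of Long-Step Steepest Descent}

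Minimizers can be recognized from their slopes.

\begin{theorem}[{\cite[Theorem 6.26]{Murota}}]\label{thm:opt}
A vector $x\in\dom f$ minimizes $f$ if and only if $\varphi(x)=0$.
\end{theorem}

The algorithm {\sc M-LSD} of \cite{OS} picks $i,j$ with $f'(x;i,j)=\varphi(x)$ and moves along $\chi_i-\chi_j$ until the slope changes. For integer-valued $f$, the step length is $c(x;i,j,\varphi(x)+1)$. Its refinement {\sc M-LSD2} scans the pairs $(i,j)$ grouped by $i$, and each complete scan strictly increases $\varphi$. Let $\tau$ be the $\ell_1$-distance from $x_0$ to $\arg\min f$.

\begin{theorem}[{\cite[Section 1 and Theorem 3.5]{OS}}]\label{thm:OS}
If $f$ is integer-valued, then {\sc M-LSD2} reaches a minimizer in at most $\min\{n^2\Phi,\tau/2\}$ steps. With constant-time evaluation of $f$, it takes $\Oh(n^2(\log L_\infty)\min\{\Phi,\tau\})$ time.
\end{theorem}

\subsection{Use of Slope Scaling}

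We measure the violation of optimality separately for each coordinate. The \emph{descent rate} of $i\in N$ at $x\in\dom f$ is
\[
 e_i(x)=-\min_{j\in N}f'(x;i,j).
\]
Thus $e_i(x)\ge0$ and $|\varphi(x)|=\max_{i\in N}e_i(x)$.

The algorithm maintains a tolerance $\delta>0$. Each execution of Step~2 below is called a \emph{phase}.

\begin{flushleft}
\textbf{Algorithm} {\sc M-Scaling}\\
\textbf{Step 0:} Set $x:=x_0$ and $\delta:=n^{\lfloor\log_n\Phi\rfloor}$.\\
\textbf{Step 1:} If $\varphi(x)=0$, return $x$.\\
\textbf{Step 2:} Set $x:=\mbox{\sc M-Refine}(x,\delta)$, then set $\delta:=\delta/n$, and go to Step 1.
\end{flushleft}

The procedure {\sc M-Refine} treats each $i\in N$ once. It lowers $e_i$ to zero by increasing the $i$-th coordinate, raising the threshold of the line searches by $\delta$ at a time. Note that the next element to be treated is the one with the \emph{smallest} descent rate.

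\begin{flushleft}
\textbf{Procedure} {\sc M-Refine}$(x,\delta)$\\
\textbf{Step 0:} Put $y:=x$ and $U:=N$.\\
\textbf{Step 1:} Choose $i\in U$ minimizing $e_i(y)$, and set $r:=\lceil e_i(y)/\delta\rceil$.\\
\textbf{Step 2:} While $r>0$, repeat Steps 2-1 and 2-2.\\
\quad\textbf{Step 2-1:} Set $r:=r-1$.\\
\quad\textbf{Step 2-2:} For each $j\in N\setminus\{i\}$ in turn, set $y:=y+c(y;i,j,-r\delta)(\chi_i-\chi_j)$.\\
\textbf{Step 3:} Delete $i$ from $U$. Return $y$ if $U=\emptyset$, and go to Step 1 otherwise.
\end{flushleft}

All thresholds are non-positive, so every unit move within a step decreases $f$. However, the directions used need not be steepest, and a descent rate that has been lowered to zero may become positive again. The following theorem, proved in Section~\ref{sec:proof}, limits this effect. It does not require $f$ to be integer-valued.

\begin{theorem}\label{thm:phase}
Consider a phase of {\sc M-Scaling} with tolerance $\delta$, and let $x'$ be its output.\\
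{\rm (i)} Every value of $r$ computed in Step 1 of {\sc M-Refine} is at most $2n$.\\
{\rm (ii)} It holds that $|\varphi(x')|<n\delta$.\\
{\rm (iii)} If no slope of $f$ lies in the open interval $(-\delta,0)$, then $\varphi(x')=0$.
\end{theorem}

Our main result follows from this.

\begin{theorem}\label{thm:main}
Let $f:\Z^n\to\Z\cup\{+\infty\}$ be an M-convex function with bounded $\dom f$, and let $x_0\in\dom f$ satisfy $\Phi=|\varphi(x_0)|>0$. Then {\sc M-Scaling} returns a minimizer of $f$ after at most
\[
 2n^3(1+\log_n\Phi)
\]
line searches and $\Oh(n^3(1+\log_n\Phi))$ slope evaluations and other operations.
\end{theorem}

\begin{proof}
No slope lies in $(-1,0)$. By Theorems~\ref{thm:phase}~(iii) and~\ref{thm:opt}, a minimizer is obtained at the latest in the phase with $\delta=1$. Hence there are at most $1+\lfloor\log_n\Phi\rfloor$ phases. By Theorem~\ref{thm:phase}~(i), a phase performs at most $n\cdot2n\cdot(n-1)$ line searches. Each of its $n$ choices of $i$ takes $\Oh(n^2)$ slope evaluations, and so does the test $\varphi(x)=0$.
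\end{proof}

By interleaving {\sc M-Scaling} with {\sc M-LSD2}, the time bound of Theorem~\ref{thm:OS} is improved to
\[
 \Oh\bigl(n^2(\log L_\infty)\cdot\min\{\Phi,\ \tau,\ n(1+\log_n\Phi)\}\bigr).
\]

\subsection{Proof of Theorem \ref{thm:phase}}\label{sec:proof}

We first examine a single step. The descent rate of the coordinate that increases cannot go up.

\begin{lemma}[{cf.~\cite[Lemma 3.6]{OS}}]\label{lem:mono}
Suppose that $x$ and $y=x+t(\chi_i-\chi_j)$ lie in $\dom f$, where $i\ne j$ and $t\ge0$. Then $f'(y;i,k)\ge f'(x;i,k)$ for all $k\in N$. In particular, $e_i(y)\le e_i(x)$.
\end{lemma}

\begin{proof}
We may assume that $k\ne i$ and $z=y+\chi_i-\chi_k\in\dom f$. Then $k\in\suppp(x-z)$ and $\suppm(x-z)=\{i\}$. Hence (M-EXC) gives $f(x)+f(z)\ge f(x+\chi_i-\chi_k)+f(y)$, which is the claim.
\end{proof}

The descent rate of the coordinate that decreases is bounded after the step, regardless of what happened to that coordinate earlier.

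\begin{lemma}\label{lem:step}
Let $x\in\dom f$, $t=c(x;i,j,\theta)$, and $y=x+t(\chi_i-\chi_j)$. If $t>0$, then $e_j(y)<e_i(x)+\theta$.
\end{lemma}

\begin{proof}
The vector $w=y-\chi_i+\chi_j$ lies in $\dom f$, and $f'(w;i,j)<\theta$ by the minimality of $t$. For every $k\in N$ we have $y+\chi_j-\chi_k=w+\chi_i-\chi_k$, and therefore
\[
 f'(y;j,k)=f'(w;i,k)-f'(w;i,j).
\]
Minimizing over $k$ gives $e_j(y)=e_i(w)+f'(w;i,j)$. Finally, $e_i(w)\le e_i(x)$ by Lemma~\ref{lem:mono}.
\end{proof}

We next compare descent rates at two vectors that may be arbitrarily far apart. The maximum over the empty set is taken to be zero.

\begin{lemma}\label{lem:compare}
If $x,y\in\dom f$ and $y(i)\ge x(i)$, then
\[
 e_i(y)\le e_i(x)+\max\{e_j(y)\mid j\in\suppm(y-x)\}.
\]
\end{lemma}

\begin{proof}
We may assume $e_i(y)>0$. Take $k\ne i$ with $f'(y;i,k)=-e_i(y)$, and put $z=y+\chi_i-\chi_k$. Then $z\in\dom f$ and $i\in\suppp(z-x)$. By (M-EXC), some $j\in\suppm(z-x)$ satisfies
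\[
 f(z)+f(x)\ge f(y+\chi_j-\chi_k)+f(x+\chi_i-\chi_j).
\]
Subtracting $f(x)+f(y)$ from both sides, we get
\[
 -e_i(y)\ge f'(y;j,k)+f'(x;i,j)\ge f'(y;j,k)-e_i(x).
\]
If $j=k$, this says $e_i(y)\le e_i(x)$. Otherwise $y(j)=z(j)<x(j)$, and the claim follows from $f'(y;j,k)\ge-e_j(y)$.
\end{proof}

It follows that the error after any number of steps is bounded by a sum of at most $n$ terms.

\begin{lemma}\label{lem:last}
Let $(y_1,k_1),\dots,(y_s,k_s)\in\dom f\times N$ satisfy
\begin{equation}\label{eq:record}
 \suppm(y_t-y_{t-1})\subseteq\{k_t\}\qquad(t=2,\dots,s).
\end{equation}
Let $T$ be the set of last occurrences, that is, of indices $t$ with $k_u\ne k_t$ for all $u>t$. Then
\[
 e_{k_t}(y_s)\le\sum_{u\in T,\ u\ge t}e_{k_u}(y_u)\qquad(t\in T).
\]
\end{lemma}

\begin{proof}
We use downward induction on $t\in T$; the case $t=s$ is trivial. By \eqref{eq:record},
\[
 \suppm(y_s-y_t)\subseteq\{k_u\mid u>t\}=\{k_u\mid u\in T,\ u>t\}.
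\]
This set does not contain $k_t$, so Lemma~\ref{lem:compare} applies with $x=y_t$, $y=y_s$, and $i=k_t$. By the induction hypothesis and the non-negativity of descent rates, the maximum in that lemma is at most $\sum_{u\in T,\,u>t}e_{k_u}(y_u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
We keep a record of pairs $(y,k)$ throughout the whole run of {\sc M-Scaling}, and call $e_k(y)$ the \emph{weight} of the entry $(y,k)$. The record begins with $(x_0,1),\dots,(x_0,n)$, which we regard as phase~$0$. We append $(y,j)$ immediately after each step of positive length in a direction $\chi_i-\chi_j$. We also append $(y,i)$ when $i$ is deleted from $U$. The record satisfies \eqref{eq:record}, and its final entry always contains the current vector. Every element of $N$ occurs in every completed phase.

We claim that each entry appended in a phase with tolerance $\delta$ has weight less than $\delta$. Fix the element $i$ chosen in Step~1. Initially $e_i(y)\le r\delta$. Suppose that this inequality holds just before Step~2-1. For the decremented value of $r$, Lemma~\ref{lem:mono} gives $e_i(y)\le(r+1)\delta$ throughout Step~2-2. Hence, by Lemma~\ref{lem:step}, a step of positive length for $j$ results in
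\[
 e_j(y)<(r+1)\delta-r\delta=\delta .
\]
Whatever its length, the step for $j$ establishes $f'(y;i,j)\ge-r\delta$, and the remaining steps of Step~2-2 preserve this by Lemma~\ref{lem:mono}. Thus $e_i(y)\le r\delta$ holds again after Step~2-2. In particular, $e_i(y)=0$ in Step~3. This proves the claim.

Now consider a phase with tolerance $\delta$. The entries of the preceding phase have weight less than $n\delta$. For phase~$0$, this is because the initial tolerance satisfies $\Phi<n\delta$.

To prove (i), consider the record at an execution of Step~1. The last occurrence of each element lies in the current or the preceding phase. Let $i^*$ be the element of $U$ whose last occurrence is latest. That occurrence has weight less than $n\delta$. Any later last occurrence belongs to an element of $N\setminus U$. Such an element has already occurred in the current phase, so its last occurrence has weight less than $\delta$. Lemma~\ref{lem:last} yields
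\[
 \min_{i\in U}e_i(y)\le e_{i^*}(y)<n\delta+(n-1)\delta,
\]
and (i) follows.

At the end of the phase, all $n$ last occurrences lie in this phase. By Lemma~\ref{lem:last}, every $e_i(x')$ is at most the sum of their weights, which is less than $n\delta$. This proves (ii). Each of these weights lies in $[0,\delta)$ and is the negative of a slope. Under the assumption of (iii) they are all zero, and hence $\varphi(x')=0$.
\end{proof}

\subsection{Some Remarks}

\begin{remark}
No rule for selecting directions in {\sc M-LSD} can achieve the bound of Theorem~\ref{thm:main}. Take $\lfloor n/2\rfloor$ disjoint pairs of variables, and fix any remaining variable at zero. Restrict each pair to the vectors $(t,-t)$ with $0\le t\le\Phi$, give it the cost $t(t+1)/2$, and start from $t=\Phi$. The slope changes after every unit move, so steps of constant slope reach the minimizer only after $\lfloor n/2\rfloor\Phi$ iterations. It is therefore essential that steps pass over breakpoints.
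\end{remark}

\begin{remark}
For real-valued $f$, Theorem~\ref{thm:phase}~(ii) gives $|\varphi(x)|<n^{2-p}\Phi$ after $p$ phases. Thus the steepest slope converges to zero linearly, at a rate that depends only on $n$.
\end{remark}

Finally, the logarithm in Theorem~\ref{thm:main} cannot be removed. By a \emph{query} we mean a tuple $(x,i,j,\theta)$ with an arbitrary vector $x$ and $i\ne j$. The answer is either that $x\notin\dom f$, or the two numbers $f'(x;i,j)$ and $c(x;i,j,\theta)$. Both {\sc M-LSD2} and {\sc M-Scaling} need only such queries. The following theorem is proved in Section~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $\Phi\ge1$ be integers. Suppose that a deterministic algorithm accesses $f$ only by queries, and minimizes every integer-valued M-convex function with bounded domain, $\mathbf{0}\in\dom f$, and $|\varphi(\mathbf{0})|\le\Phi$. Then its worst-case number of queries is at least
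\[
 \max\{n(n-1),\ \lfloor n/3\rfloor\log_2(\Phi+1)\}.
\]
\end{theorem}

\section{Application to Constrained M-convex Function Minimization}\label{sec:const}

Let $f$ be an integer-valued M-convex function and $\emptyset\ne R\subsetneq N$. We now minimize $f$ subject to $x(R)=k$.

\subsection{Review of Known Results}

Let $\underline{k}$ and $\overline{k}$ be the least and the greatest value of $x(R)$ on $\dom f$. For an integer $h$ between them, let $z(h)$ and $M(h)$ be the optimal value and the set of optimal solutions under the constraint $x(R)=h$. Put $\zeta(h)=z(h+1)-z(h)$ for $h<\overline{k}$, and $\zeta(\overline{k})=+\infty$. We use the following facts (see \cite{Takazawa} and \cite[Section 4, Propositions 4.1 and A.1]{OS}): each $M(h)$ is non-empty, $\zeta$ is non-decreasing, and
\begin{equation}\label{eq:zeta}
 \zeta(h)=\min\{f'(x;i,j)\mid i\in R,\ j\in N\setminus R\}\qquad(x\in M(h)).
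\end{equation}
As in \cite{OS}, a vector $x_{\underline{k}}\in M(\underline{k})$ is assumed to be given. The algorithm of \cite[Theorem 4.6]{OS} makes one scan of $R\times(N\setminus R)$ for each value of $\zeta$ that it meets. Its domain-independent bound is therefore linear in $\zeta(k)-\zeta(\underline{k})$.

\subsection{Use of Slope Scaling}

We combine Theorem~\ref{thm:main} with a standard search for a Lagrange multiplier.

\begin{theorem}\label{thm:const}
Let $\underline{k}<k\le\overline{k}$ and $Z=\zeta(k-1)-\zeta(\underline{k})+2$. A vector in $M(k)$ can be computed from $x_{\underline{k}}$ with $\Oh(n^3(\log Z)(1+\log_nZ))$ line searches and slope evaluations.
\end{theorem}

\begin{proof}
For $\lambda\in\Z$, consider the integer-valued M-convex function
\[
 f_\lambda(x)=2f(x)-(2\lambda+1)x(R).
\]
A line search for $f_\lambda$ is a line search for $f$ with a different threshold. The set of minimizers of $f_\lambda$ is $M(\kappa(\lambda))$, where $\kappa(\lambda)$ is the least $h$ with $\zeta(h)>\lambda$. Put $\lambda^*=\zeta(k-1)$. Then $\kappa(\lambda)\ge k$ if and only if $\lambda\ge\lambda^*$, so one minimization of $f_\lambda$ compares $\lambda$ with $\lambda^*$.

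The number $\lambda_0=\zeta(\underline{k})-1$ is known from \eqref{eq:zeta}, and $x_{\underline{k}}$ minimizes $f_{\lambda_0}$. Doubling followed by bisection determines $\lambda^*$ with $\Oh(\log Z)$ comparisons, all with $0\le\lambda-\lambda_0\le2Z$. For such $\lambda$, every slope of $f_\lambda$ at $x_{\underline{k}}$ is at least $-4Z$. By Theorem~\ref{thm:main}, each comparison thus costs $\Oh(n^3(1+\log_nZ))$.

Next, compute a minimizer $y$ of $f_{\lambda^*-1}$ in the same way. Then $y(R)<k$. We have $\zeta(h)<\lambda^*$ for $h<y(R)$ and $\zeta(h)\ge\lambda^*$ for $h\ge y(R)$, so $y$ minimizes $g(x)=f(x)-\lambda^*x(R)$. Run {\sc M-Scaling} from $y$ for the function $f_{\lambda^*}(x)=2g(x)-x(R)$. Its slopes at $y$ are at least $-1$, so this run costs $\Oh(n^3)$.

Every unit move of the run decreases $f_{\lambda^*}$. Since $g$ is integer-valued, such a move from a minimizer of $g$ must leave $g$ unchanged and increase $x(R)$ by one. The run ends with $x(R)=\kappa(\lambda^*)\ge k$. Truncating the step in which $x(R)$ reaches $k$ gives a minimizer of $g$ with $x(R)=k$, and this vector belongs to $M(k)$.
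\end{proof}

\section{Application to Polyhedral M-convex Function Minimization}\label{sec:poly}

The analysis in Section~\ref{sec:M} never measures progress by the distance travelled. For this reason it carries over to real variables.

\subsection{Definition of Polyhedral M-convex Function}

Let $f:\R^n\to\Rinf$ have a polyhedral epigraph. Following Murota and Shioura \cite{MS}, we call $f$ \emph{polyhedral M-convex} if, whenever $x,y\in\dom f$ and $i\in\suppp(x-y)$, some $j\in\suppm(x-y)$ satisfies
\[
 f(x)+f(y)\ge f(x-\varepsilon(\chi_i-\chi_j))+f(y+\varepsilon(\chi_i-\chi_j))
\]
for all sufficiently small $\varepsilon>0$. The piecewise-linear versions of Examples~\ref{ex:flow} and~\ref{ex:sep}, with real data, belong to this class \cite{MS}.

In this section the slope $f'(x;i,j)$ means the directional derivative of $f$ at $x$ along $\chi_i-\chi_j$. We define $\varphi$, $e_i$, and $c$ from it as before, with $t$ in \eqref{eq:c} ranging over the non-negative reals. The minimum in \eqref{eq:c} is still attained, since the slope is a right-continuous step function of $t$. By \cite[Theorem 4.12]{MS}, a vector $x\in\dom f$ minimizes $f$ if and only if $\varphi(x)=0$.

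\subsection{Slope Scaling Algorithm}

With these definitions, {\sc M-Scaling} applies without change. A polyhedral convex function has only finitely many slopes. Hence there is $\gamma>0$ such that no slope lies in $(-\gamma,0)$. The algorithm does not need to know $\gamma$.

\begin{theorem}\label{thm:poly}
Let $f$ be a polyhedral M-convex function with bounded $\dom f$, and let $x_0\in\dom f$ satisfy $\Phi=|\varphi(x_0)|>0$. Then {\sc M-Scaling} returns an exact minimizer of $f$ after at most $2n^3(2+\log_n(\Phi/\gamma))$ line searches. If all finite slopes of $f$ are integers, then at most $2n^3(1+\log_n\Phi)$ line searches are performed. In both cases the number of slope evaluations and other operations is of the same order as the bound.
\end{theorem}

The proof is given in Section~\ref{app:poly}. For comparison, the finite termination argument of \cite[Theorem 5.4]{OS} allows $\Oh(n^2)$ steps for each value of $\varphi$, which gives $\Oh(n^2\Phi)$ for integer slopes. Theorem~\ref{thm:lower} also holds for polyhedral functions with integer slopes, with the same proof.

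\begin{remark}
Suppose that $f$ is evaluated by a program that uses at most $Q$ additions, subtractions, comparisons, and multiplications by constants. A slope can then be computed in $\Oh(Q)$ operations by running the program with a symbolic infinitesimal, and a line search can be done in $\Oh(Q^2)$ operations by Megiddo's parametric search \cite{Megiddo}. For integer slopes, Theorem~\ref{thm:poly} thus gives an exact minimizer in $\Oh(n^3Q^2(1+\log_n\Phi))$ arithmetic operations, whatever the positions of the breakpoints.
\end{remark}

The algorithm {\sc PM-LSD} of \cite{OS} repeatedly chooses any steepest direction and follows it until the slope changes. The next example shows that it may run forever even when $\Phi=1$. It uses the golden ratio in the manner of the classical non-terminating examples for augmenting paths \cite{FF,Zwick}.

\begin{example}\label{ex:infinite}
Let $n=6$, and consider the linearly independent vectors
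\[
 d_1=\chi_2-\chi_1,\quad d_2=\chi_2-\chi_3,\quad d_3=\chi_4-\chi_3,\quad d_4=\chi_4-\chi_5,\quad d_5=\chi_6-\chi_5 .
\]
For $x=\sum_a\xi_ad_a$ with $\xi\in[0,2]^5$, put $f(x)=\sum_a\xi_a=x(2)+x(4)+x(6)$, and put $f(x)=+\infty$ elsewhere. This is the minimum cost flow function of an oriented path, so it is polyhedral M-convex. Its minimum is $0$, and all its slopes are at least $-1$. Each of the directions
\begin{align*}
 A&=\chi_5-\chi_2=-d_2+d_3-d_4,\\
 B&=\chi_3-\chi_6=-d_3+d_4-d_5,\\
 C&=\chi_1-\chi_4=-d_1+d_2-d_3
\end{align*}
has slope $-1$ whenever it is feasible. It is then a steepest direction, and {\sc PM-LSD} follows it as far as $\dom f$ permits.

Let $\rho=(\sqrt5-1)/2$, so that $1-\rho=\rho^2$. For $0<s\le1$ and $\alpha,\beta\in[1,2]$, the directions $A,B,A,C$ change $\xi$ as follows:
\begin{align*}
 (\alpha,s,0,\rho s,\beta)
 &\to(\alpha,\rho^2s,\rho s,0,\beta)
  \to(\alpha,\rho^2s,0,\rho s,\beta-\rho s)\\
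 &\to(\alpha,0,\rho^2s,\rho^3s,\beta-\rho s)
  \to(\alpha-\rho^2s,\rho^2s,0,\rho^3s,\beta-\rho s).
\end{align*}
The last vector has the same form as the first, with $s$ replaced by $\rho^2s$. Start from $(2,1,0,\rho,2)$. Since $\sum_{m\ge0}\rho^{2m}=1/\rho$, the first and last components stay in $[1,2]$, and the cycle can be repeated indefinitely. The vectors $\xi$ converge to $(2-\rho,0,0,0,1)$, which does not correspond to a minimizer. In contrast, {\sc M-Scaling} minimizes $f$ in one phase.
\end{example}

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove the bound $n(n-1)$. Let $f_0$ be the zero function with domain $\{\mathbf{0}\}$. For $i\ne j$, let $f_{ij}$ have as its domain the points $t(\chi_i-\chi_j)$ with $0\le t\le1$, where it takes the value $-t$. A query distinguishes $f_0$ from at most one $f_{ij}$, and no $f_{ij}$ shares a minimizer with $f_0$. Hence $n(n-1)$ queries are needed on the input $f_0$.

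For the second bound, put $q=\lceil\log_2(\Phi+1)\rceil$ and $L=2(60\Phi)^q$. Form $\lfloor n/3\rfloor$ blocks of three variables, and fix the other variables at zero. The domain consists of the vectors in $[-L,L]^n$ whose sum on each block is zero. On this domain let
\[
 f(x)=\sum_h\psi_h(x(h)),\qquad
 \psi_h(v)=\sum_{s=1}^{\Phi}\max\{0,\,v-b_h(s)\},
\]
where $h$ ranges over the variables in the blocks. The integer breakpoints $-L\le b_h(1)\le\dots\le b_h(\Phi)\le L$ will be chosen by an adversary. By Example~\ref{ex:sep}, $f$ is M-convex, and its finite slopes lie in $[-\Phi,\Phi]$.

The answer to a query $(x,i,j,\theta)$ depends on the breakpoints only if $x\in\dom f$ and $i,j$ lie in the same block. We call this a query to that block. Its \emph{crossing times} are the $2\Phi$ numbers $b_i(s)-x(i)$ and $x(j)-b_j(s)$. For $0\le t<\min\{L-x(i),L+x(j)\}$, we have
\[
 f'(x+t(\chi_i-\chi_j);i,j)=(\text{number of crossing times at most }t)-\Phi .
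\]
The answer is therefore determined by the number of non-positive crossing times together with the $(\lceil\theta\rceil+\Phi)$-th smallest crossing time, if there is one.

For each block, the adversary keeps a non-empty interval $S\subseteq\{1,\dots,\Phi\}$, an integer radius $w$, and three integer centers $a_h$ with sum zero. The breakpoints with $s\notin S$ have been fixed. They satisfy $b_h(s)\le a_h-w$ for $s<\min S$ and $b_h(s)\ge a_h+w$ for $s>\max S$. The invariant is that every non-decreasing integer choice of the \emph{free} breakpoints $b_h(s)\in[a_h-w,a_h+w]$ $(s\in S)$ agrees with all answers given so far. Initially $S=\{1,\dots,\Phi\}$, $w=L$, and $a_h=0$.

Each of the first $q-1$ queries to the block is handled in two stages.

\emph{Separating the crossing times.} Put $w'=w/(60\Phi)$. For $h=i,j$, choose $a'_h$ among the $2\Phi+4$ numbers $a_h+3w'm$ $(m=0,\dots,2\Phi+3)$ so that the intervals
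\[
 [a'_i-x(i)-w',\ a'_i-x(i)+w']\quad\text{and}\quad[x(j)-a'_j-w',\ x(j)-a'_j+w']
\]
are disjoint and contain neither $0$ nor the crossing time of a fixed breakpoint. This is possible: there are at most $2\Phi+1$ forbidden points, each of which excludes at most one candidate, and the first interval excludes at most two candidates for the second. Define the third center so that the sum is zero. Each center moves by at most $6w'(2\Phi+3)\le w/2$. Hence $[a'_h-w',a'_h+w']\subseteq[a_h-w,a_h+w]$, and replacing $(a,w)$ by $(a',w')$ preserves the invariant.

\emph{Answering the query.} The signs of the free crossing times and their positions in the sorted list no longer depend on the choice of the free breakpoints. Thus the answer is either determined already, or is determined by one breakpoint $b_i(s^*)$ or $b_j(s^*)$ with a known index $s^*\in S$. In the latter case, let $S'$ be a larger one of $\{s\in S\mid s<s^*\}$ and $\{s\in S\mid s>s^*\}$. For all three variables $h$ and all $s\in S\setminus S'$, fix $b_h(s)$ at $a'_h+w'$ if $S'$ is the first set, and at $a'_h-w'$ otherwise. Replace $S$ by $S'$. The answer is now determined, and the invariant holds.

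A query at most halves $|S|+1$. After at most $q-1$ queries we therefore have $|S|+1\ge(\Phi+1)/2^{q-1}>1$, so $S$ indeed stays non-empty, and $w$ is an integer with $w\ge2$. At the $q$-th query to a block, the adversary fixes its free breakpoints in any admissible way.

Suppose that the algorithm stops while some block has received fewer than $q$ queries. Let $v$ be either $a$ or $a+\chi_i-\chi_j$, where $i\ne j$ are in this block, and set $b_h(s)=v(h)$ for all $s\in S$. Both choices agree with all answers. At $v(h)$, the function $\psi_h$ has left slope $\min S-1$ and right slope $\max S$. So $v(h)$ is the unique minimizer of $\psi_h(t)-(\min S-1/2)t$. Since the sum on the block is fixed at zero, every minimizer of $f$ coincides with $v$ on the block. The output is therefore wrong for one of the two choices. Hence each block receives at least $q$ queries.
\qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

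The proof of Theorem~\ref{thm:phase} uses M-convexity only through Lemmas~\ref{lem:mono}, \ref{lem:step}, and~\ref{lem:compare}. We verify these three lemmas for polyhedral M-convex functions. Dividing the exchange inequality by $\varepsilon$ shows that, for $u,v\in\dom f$ and $h\in\suppp(u-v)$, some $l\in\suppm(u-v)$ satisfies
\begin{equation}\label{eq:exc}
 f'(u;l,h)+f'(v;h,l)\le0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mono} on $\R^n$ {\rm(cf.~\cite[Lemma A.5]{OS})}]
We may assume that $k\ne i$ and $f'(y;i,k)$ is finite. Choose $\varepsilon>0$ so that $f$ is affine on the segment from $y$ to $z=y+\varepsilon(\chi_i-\chi_k)$. Since $k\in\suppp(x-z)$ and $\suppm(x-z)=\{i\}$, inequality \eqref{eq:exc} gives $f'(x;i,k)\le-f'(z;k,i)=f'(y;i,k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step} on $\R^n$]
Take $k\in N$ with $f'(y;j,k)=-e_j(y)$. Choose $\varepsilon\in(0,t]$ so small that $z=y+\varepsilon(\chi_j-\chi_k)$ satisfies $f(y)-f(z)=\varepsilon e_j(y)$. Put $w=y-\varepsilon(\chi_i-\chi_j)$. The slope along the step is less than $\theta$ until $y$ is reached, so $f(y)-f(w)<\varepsilon\theta$. Since $z=w+\varepsilon(\chi_i-\chi_k)$, convexity and Lemma~\ref{lem:mono} give
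\[
 f(w)-f(z)\le-\varepsilon f'(w;i,k)\le\varepsilon e_i(w)\le\varepsilon e_i(x).
\]
Adding the two inequalities yields $e_j(y)<e_i(x)+\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare} on $\R^n$]
Consider the polyhedral M-convex function
\[
 g(u)=f(u)+\sum_{h\in N}e_h(y)\,u(h).
\]
We first show that $y$ minimizes $g$. For $h,l\in N$, take $m\in N$ with $f'(y;l,m)=-e_l(y)$. The directional derivative of a convex function is subadditive, so
\[
 -e_h(y)\le f'(y;h,m)\le f'(y;h,l)-e_l(y).
\]
This means $g'(y;h,l)\ge0$. Hence $y$ is a minimizer of $g$ by the optimality criterion.

We may assume $e_i(y)>0$. Take $k\ne i$ with $f'(y;i,k)=-e_i(y)$. Then $0\le g'(y;i,k)=-e_k(y)\le0$. Thus $e_k(y)=0$, and $z=y+\varepsilon(\chi_i-\chi_k)$ also minimizes $g$ for small $\varepsilon>0$. As $i\in\suppp(z-x)$, inequality \eqref{eq:exc} provides $j\in\suppm(z-x)$ with $f'(z;j,i)\le-f'(x;i,j)\le e_i(x)$. Consequently,
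\[
 0\le g'(z;j,i)=f'(z;j,i)+e_j(y)-e_i(y)\le e_i(x)+e_j(y)-e_i(y).
\]
If $j=k$, then $e_j(y)=0$; otherwise $j\in\suppm(y-x)$. The lemma follows in both cases.
\end{proof}

Theorem~\ref{thm:phase} therefore holds on $\R^n$. Each phase uses at most $2n^3$ line searches and $\Oh(n^3)$ slope evaluations and other operations. The tolerance in the $p$-th phase is at most $n^{1-p}\Phi$, which is at most $\gamma$ for $p=1+\lceil\log_n(\Phi/\gamma)\rceil$. By Theorem~\ref{thm:phase}~(iii), the algorithm has found a minimizer by the end of that phase. If the slopes are integers, it has done so by the end of the phase with $\delta=1$, which is phase $1+\lfloor\log_n\Phi\rfloor$.
\qed

\end{document}
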